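# Feasible Gains of a CBF Governor for Simultaneous Input-Output Constraints: Classification and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which sets of gains can make the control barrier function (CBF) governor of Yoon, Hussain and Annaswamy feasible. The plants are linear, with a square, minimum-phase constrained output of relative degree one. A value of the first barrier gain is called tunable if the other gains can be chosen so that the governor is feasible on the whole operating set defined by its barrier functions. A set is shown to be the set of tunable gains of some plant if and only if it is the positive half-line or a finite union of bounded intervals closed in that half-line. Widening the input limits can destroy feasibility for all gains. For plants with $m$ inputs and $m$ constrained states, the largest number of intervals is $2^{\Theta(m)}$, and the existence of a tunable gain is $\Sigma_2^p$-complete. It is NP-complete for diagonal input matrices, although each single gain can then be tested in polynomial time. Approximating the least input relaxation within a factor $2^m$ is NP-hard.

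## I. Introduction

A high-order CBF enforces a constraint through a chain of differential inequalities, each with its own gain [3], [4]. The gains play different roles. Raising the last one only loosens the inequality imposed on the control. Changing an earlier one moves the set on which that inequality has to be solved.

The authors of [1] use such a chain in a governor that modifies the command of a PI loop so as to meet input and output (I-O) limits. They give an exact feasibility test and reduce the design to a search over the first gain $\alpha_1$. If the search fails, the input limits are widened by a factor $\varrho$. The procedure aims at a near-minimal $\varrho$ and is applied to aircraft models in [2], but the set being searched is not described. The authors of [5] show that, for parallel families of affine constraints, the final gains can be selected by a linear program and that feasibility is monotone in them. They hold the earlier gains fixed. In [6] all gains are designed, using sufficient conditions for a chain of integrators. As for complexity, verifying a given polynomial CBF is NP-hard [7], and verifying control invariance of a given polytope in discrete time is coNP-complete [8]. Both results concern a candidate that has already been chosen.

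In this paper, we ask what the set of usable first gains can look like. The contributions are:

1. an exact list of the sets that occur, with a test for when every gain is usable;
2. a proof that the feasible region in the $(\alpha_1,\varrho)$-plane can approximate any compact shape over a bounded range of $\varrho$;
3. for plants without internal dynamics, the exponential growth of the number of intervals, the exact complexity of the search, and the inapproximability of the least $\varrho$.

The hardness in 3 persists where verification is easy, so it has a different source from that in [7], [8]. Throughout, feasibility is required on the full operating set $\Omega$ of [1]. The sets $S_E$, also used in [1], equal $\Omega$ for every plant we construct. We do not classify gains for $S_E$ when it is smaller than $\Omega$.

Section II poses two problems, which are solved in Sections III and IV. Propositions and lemmas are proved in the Appendix. Table I collects the notation.

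**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $\alpha$, $\varrho$ | first gain ($\alpha_1$ in [1]), input relaxation |
| $\hat x$, $w$ | $x+\dot x/\alpha$, $\ z+\dot z/\alpha$ |
| $\mathcal T$, $\mathcal A(\varrho)$ | tunable pairs, tunable gains |
| $T_S(s)$, $N_S(s)$ | tangent and normal cones of a box $S$ at $s$ |
| $\mathbb R_{++}$, $(a)_+$ | $(0,\infty)$, $\ \max\{a,0\}$ |

## II. Problem Setting

The closed loop of [1] is
$$
\begin{gathered}
\dot x=Ax+Bu,\qquad z=Cx,\\
\dot e_I=C_{\rm reg}x+D_{\rm reg}u-\zeta,\qquad u=-K_Px-K_Ie_I ,
\end{gathered}\tag{1}
$$
where $x\in\mathbb R^{n_p}$ and $u,z,e_I,\zeta\in\mathbb R^m$. The governor supplies $\zeta$. The constraints are $z\in\mathcal Z$ and $u\in\varrho\,\mathcal U$, where $\varrho\ge1$ and $\mathcal Z,\mathcal U$ are compact boxes with $0$ in their interiors. Let $\bar A$ be the system matrix of (1) in the state $\bar x=(x,e_I)$, and define $Q$ by $Q\bar x=(z,\dot z,-u)$.

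**Assumption 1.**

- (A1) $H:=CB$ is nonsingular;
- (A2) $(A,B,C)$ is minimum phase;
- (A3) $\bar A$ is Hurwitz;
- (A4) $\bar A\ker Q\subseteq\ker Q$.

Conditions (A1)–(A3) are those of [1], and (A4) is its finiteness condition. By (A3), $K_I$ is nonsingular, so $(x,u)$ may serve as the state. Put
$$
f:=Ax+Bu,\qquad \hat x:=x+f/\alpha,\qquad w:=C\hat x .
$$
The operating set of [1] is then
$$
\Omega=\{(x,u):\ z\in\mathcal Z,\ w\in\mathcal Z,\ u\in\varrho\,\mathcal U\}.
$$
The governor projects the external command onto the set $F(x,u)$ of all $\zeta$ for which
$$
\dot w\in\alpha_2(\mathcal Z-w),\qquad \dot u\in\alpha_u(\varrho\,\mathcal U-u),\qquad \|\zeta\|_\infty\le\alpha_g .\tag{2}
$$

**Definition 1.** The pair $(\alpha,\varrho)$ is *tunable* if there are $\alpha_2,\alpha_u,\alpha_g>0$ such that $F\neq\varnothing$ throughout $\Omega$. The set of tunable pairs is $\mathcal T$, and $\mathcal A(\varrho):=\{\alpha>0:(\alpha,\varrho)\in\mathcal T\}$.

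By [1, Prop. 1 and Thm. 1(a)], $F\ne\varnothing$ on $\Omega$ exactly when the governed loop is well posed and keeps $\Omega$ invariant for all bounded piecewise continuous commands. If (A4) fails, no pair is tunable [1, Props. 1 and 3], so nothing is lost by assuming it.

**Problem 1.** Determine which sets occur as $\mathcal A(\varrho)$, and how they can vary with $\varrho$.

**Problem 2.** Determine the cost of deciding whether $\mathcal A(1)\ne\varnothing$, and of approximating $\varrho_{\min}:=\inf\{\varrho\ge1:\mathcal A(\varrho)\ne\varnothing\}$.

## III. Solution to Problem 1

### A. Elimination of the Remaining Gains

Set $v:=u+\dot u/\alpha$. At each state, $\zeta\mapsto v$ is an affine bijection. Differentiating $\hat x$ gives $\dot{\hat x}=A\hat x+Bv$, so $\hat x$ obeys the plant equation with input $v$.

**Proposition 1.** *Under Assumption 1, the following are equivalent.*

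*(a) $(\alpha,\varrho)$ is tunable.*

*(b) For each $(x,u)\in\Omega$ there is a $v$ with*
$$
v-u\in T_{\varrho\mathcal U}(u),\qquad CA\hat x+Hv\in T_{\mathcal Z}(w).\tag{3}
$$

*(c) There are no $(x,u)\in\Omega$ and $p\in\mathbb R^m$ with*
$$
p\in N_{\mathcal Z}(w),\qquad -H^\top p\in N_{\varrho\mathcal U}(u),\qquad p^\top(CA\hat x+Hu)>0 .\tag{4}
$$

We call a solution of (4) a *conflict*. Proposition 1 is a geometric form of the eliminations in [1, Prop. 6] and [5, Prop. 5], and uses the vertex argument of [9].

### B. Necessary Conditions

**Proposition 2.** *Under Assumption 1, $\mathcal T$ is semialgebraic and closed in $\mathbb R_{++}\times[1,\infty)$.*

Closedness does not follow directly from the strict inequality in (4), because a conflict with $z\in\partial\mathcal Z$ may leave $\Omega$ when $\alpha$ changes. The proof first moves the conflict to a state with $z\in\operatorname{int}\mathcal Z$.

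Large gains are decided by Nagumo's condition for the output constraint:
$$
\text{for each }x\text{ with }Cx\in\mathcal Z,\text{ some }v\in\varrho\,\mathcal U\text{ gives }CAx+Hv\in T_{\mathcal Z}(Cx).\tag{5}
$$

**Proposition 3.** *Let Assumption 1 hold. If (5) holds, then $\mathcal A(\varrho)=\mathbb R_{++}$. Otherwise $\mathcal A(\varrho)$ is bounded.*

### C. Necessary and Sufficient Conditions

We now show that Propositions 2 and 3 are the only restrictions on $\mathcal A(\varrho)$.

**Definition 2.** A *unit plant* has $n_p=m$, $C=I$, $B$ nonsingular and $\mathcal Z=\mathcal U=[-1,1]^m$. It is *elementary* if $B$ is positive diagonal and $A$ is triangular and Hurwitz with nonnegative off-diagonal entries.

Every unit plant satisfies Assumption 1 with $C_{\rm reg}=I$, $D_{\rm reg}=0$, $K_P=B^{-1}(A+2I)$ and $K_I=B^{-1}$. Indeed, it has no zeros, $\ker Q=\{0\}$, and all eigenvalues of $\bar A$ equal $-1$. Two rules follow from (3):

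- The set $\mathcal T$ of a direct sum of unit plants is the intersection of their sets.
- Replacing $(A,B)$ by $(\kappa A,\kappa B)$, $\kappa>0$, multiplies each $\mathcal A(\varrho)$ by $\kappa$. We call this time scaling.

Our building blocks are the elementary plants
$$
\dot z_i=-a_iz_i+b_iu_i\ \ (i\ge1),\qquad \dot z_0=-a_0z_0+\sum_{i\ge1}c_iz_i+b_0u_0,\tag{6}
$$
with positive coefficients. Call $(z_i,u_i)_{i\ge1}$ *admissible* if $|z_i|\le1$, $|w_i|\le1$ and $|u_i|\le\varrho$ for all $i\ge1$.

**Lemma 1.** *For (6), the pair $(\alpha,\varrho)$ is not tunable if and only if some admissible choice satisfies both*
$$
\textstyle\sum_ic_iw_i-b_0\varrho>a_0,\tag{7}
$$
$$
\textstyle\sum_ic_iz_i-b_0\varrho\in\operatorname{conv}\{a_0,\ 2\alpha-a_0\}.\tag{8}
$$
*Every admissible choice obeys*
$$
\alpha(1-w_i)\ge\big(\min\{a_i,\,2\alpha-a_i\}-b_i\varrho\big)_+ .\tag{9}
$$

By (9), a slow mode keeps $w_i$ away from $1$ by an amount that decreases with $\alpha$, and a fast mode by an amount that increases with $\alpha$. Combining the two confines conflicts to a window.

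**Lemma 2.** *For each of the following properties there is a plant (6) with at most three states.*

*(a) $\mathcal A(1)=(0,1]$.*

*(b) $\mathcal A(1)\cap(0,L]=(0,L]\setminus(s,t)$, for given $0<s<t\le L$.*

*(c) $[1,L]\subseteq\mathcal A(\varrho)\subseteq(1/8,4L]$ for all $\varrho\in[1,R]$, for given $L\ge2$ and $R\ge1$.*

*(d) $\mathcal K\subseteq\mathcal T$ and $(\alpha_*,\varrho_*)\notin\mathcal T$, for a given compact set $\mathcal K$ and point $(\alpha_*,\varrho_*)\notin\mathcal K$, both in $\mathbb R_{++}\times[1,R]$.*

The first main result follows.

**Theorem 1.** *Fix $\varrho\ge1$. For $S\subseteq\mathbb R_{++}$, the following are equivalent.*

*(a) $S=\mathcal A(\varrho)$ for a system satisfying Assumption 1.*

*(b) $S=\mathbb R_{++}$, or $S$ is a finite, possibly empty, union of sets $[s,t]\cap\mathbb R_{++}$ with $0\le s\le t<\infty$.*

*(c) $S=\mathcal A(\varrho)$ for an elementary plant.*

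*Proof.* (a)⇒(b). By Proposition 2, $S$ is a finite union of points and intervals and is closed in $\mathbb R_{++}$. By Proposition 3, it is bounded unless it equals $\mathbb R_{++}$.

(b)⇒(c). We may take $\varrho=1$ and afterwards divide $B$ by $\varrho$. The plant $\dot z=-z+u$ satisfies (5) and realizes $\mathbb R_{++}$.

Let $S$ be nonempty and bounded, with maximum $L$. Then $(0,L]\setminus S$ consists of finitely many intervals $(s,t)$ with $0\le s<t\le L$. Form the direct sum of the following plants.

- Take Lemma 2(a), time scaled by $L$.
- For each gap with $s>0$, take Lemma 2(b).
- For a gap $(0,t)$, take Lemma 2(b) for $(t/16,t)$. Also take Lemma 2(c) with $\max\{2,L/t\}$ in place of $L$, time scaled by $t$. The latter excludes $(0,t/8]$ and retains $[t,L]$.

The sum realizes $S$. A direct sum of plants realizing $\{1\}$ and $\{2\}$ realizes $\varnothing$.

(c)⇒(a) was noted after Definition 2. ∎

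In particular, a stable plant can have exactly one tunable gain. A search on a grid cannot, in general, establish that the input limits need to be relaxed.

### D. Effect of the Input Relaxation

For a unit plant, (5) holds once $\varrho$ is large. Below that level, more input authority can do harm.

*Example 1.* Consider the unit plant
$$
\dot z_1=-z_1+\tfrac14u_1,\qquad \dot z_0=-2z_0+8z_1+u_0 .
$$
Here (7) reads $8w_1>2+\varrho$. It is impossible for $\varrho\ge6$. It is also impossible for $\varrho\le2$ and $\alpha=1$, since then $w_1=u_1/4$. For $2<\varrho<6$ and any $\alpha$, take $z_1=(2+\varrho)/8$ and $u_1$ slightly above $4z_1$. This choice is admissible and satisfies (7) and (8). Hence a tunable gain exists exactly when $\varrho\in[1,2]\cup[6,\infty)$.

**Theorem 2.** *Let $\mathcal K\subseteq\mathcal G\subseteq\mathbb R_{++}\times[1,R]$, with $\mathcal K$ compact and $\mathcal G$ relatively open. Some elementary plant satisfies*
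$$
\mathcal K\subseteq\mathcal T\cap\big(\mathbb R_{++}\times[1,R]\big)\subseteq\mathcal G .
$$

*Proof.* Lemma 2(c) and time scaling give a plant that is tunable on $\mathcal K$ and whose tunable pairs with $\varrho\le R$ lie in a compact rectangle $\mathcal R\subset\mathbb R_{++}\times[1,R]$. For each point of $\mathcal R\setminus\mathcal G$, Lemma 2(d) gives a plant that is tunable on $\mathcal K$ but not at that point. By Proposition 2, it is not tunable anywhere in a neighborhood of the point. Finitely many of these neighborhoods cover the compact set $\mathcal R\setminus\mathcal G$. Take the direct sum of their plants and the first plant. ∎

## IV. Solution to Problem 2

### A. Encoding Inequalities in a Plant

Let $\phi_0,\dots,\phi_r$ be rational affine functions of $\xi=(\xi_0,\dots,\xi_n)$, and let $J\subseteq\{1,\dots,n\}$. A point $\xi\in[-1,1]^{n+1}$ is an *$\varepsilon$-solution at $\theta$* if
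$$
\begin{gathered}
|\xi_0-\theta|\le\varepsilon,\qquad \phi_0(\xi)\le\xi_0^2+\varepsilon,\\
\phi_i(\xi)\le\varepsilon\ \ (i\ge1),\qquad |\xi_j|\ge1-\varepsilon\ \ (j\in J).
\end{gathered}
$$
Put $\omega:=33/32$.

**Lemma 3.** *Let $\varepsilon\in(0,1)$ and $R\ge1$ be rational, with $R=1$ if $J\ne\varnothing$. One can construct in polynomial time a rational unit plant with $n+r+4$ states such that, for all $\theta\in[-1,1]$ and $\varrho\in[1,R]$,*
$$
\text{a }0\text{-solution at }\theta\text{ exists}\ \Rightarrow\ \omega+\theta\notin\mathcal A(\varrho)\ \Rightarrow\ \text{an }\varepsilon\text{-solution at }\theta\text{ exists}.
$$
*If $J=\varnothing$, then $B$ is diagonal.*

The single quadratic inequality suffices to read the digits of $\theta$. Let $V(y):=2|y|-1$, and let $V^j$ be its $j$th iterate.

**Lemma 4.** *For $k\ge1$, let $n=2k+3$, $\varepsilon=4^{-n}$ and $J=\varnothing$. Take $\phi_0=\sum_{j=1}^n4^{-j}(2\xi_j+1)$, and let the other $\phi_i$ be the functions $\pm2\xi_{j-1}-1-\xi_j$, $1\le j\le n$. For each $\theta\in[-1,1]$, the orbit $\xi_j=V^j(\theta)$ is a $0$-solution, and every $\varepsilon$-solution has $|\xi_j-V^j(\theta)|\le1/4$ for $j\le k$.*

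Lemma 4 rests on the sawtooth expansion of the square used in [11], [12]. That one concave square can cause NP-hardness is due to [13], and exponential behavior of linear programs in one parameter is shown in [14]. The step specific to the governor is Lemma 3.

### B. Complexity of the Gain Search

Recall that $\Sigma_2^p$ consists of the problems of the form $\exists a\,\forall b\,P(a,b)$, with strings $a,b$ of polynomial length and a polynomial-time test $P$. Rational data are written in binary.

**Theorem 3.** *For unit plants, the following hold.*

*(a) The largest number of components of $\mathcal A(1)$ with $m$ inputs is $2^{\Theta(m)}$. This remains true for diagonal $B$.*

*(b) For rational data and diagonal $B$, a rational gain can be tested by $2m$ linear programs, but deciding $\mathcal A(1)\ne\varnothing$ is NP-complete.*

*(c) For the same plants, approximating $\varrho_{\min}$ within a factor $2^m$ is NP-hard.*

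*(d) For rational data and general $B$, deciding $\mathcal A(1)\neq\varnothing$ is $\Sigma_2^p$-complete.*

*Proof.* *Step 1 (upper bounds).* Let $\varrho=1$ and $\tau=1/\alpha$. The inclusions in (4) say that $p^\top w=\|p\|_1$ and $p^\top Bu=-\|B^\top p\|_1$. For fixed $(x,u)$, they define a pointed cone by sign conditions on the entries of $p$ and $B^\top p$. We may therefore take $p$ on an extreme ray, determined by the vanishing of $m-1$ of these $2m$ entries. This leaves $2^{O(m)}$ vectors $p$, independent of $\tau$. For diagonal $B$, they are the $2m$ signed coordinate vectors.

For each such $p$, a conflict is a solution of $O(m)$ linear inequalities in $(x,u)$ with coefficients affine in $\tau$. One inequality is strict and the others define a polytope. This gives the test in (b). A solution exists exactly when a vertex of the polytope satisfies the strict inequality. By Cramer's rule, this depends only on the signs of the minors of the augmented matrix. These are $2^{O(m)}$ polynomials in $\tau$ of degree $O(m)$, which proves the upper bound in (a).

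By Theorem 1, a nonempty $\mathcal A(1)$ either contains $1$ or has a maximum. In the second case, the reciprocal of the maximum is a root of a nonzero minor. For rational data, this root has a description of polynomial length, and signs of rational polynomials at it can be computed in polynomial time [10]. A conflict there is certified by a vector $p$ of polynomial length and the indices defining a vertex. Hence the problem lies in $\Sigma_2^p$.

For diagonal $B$, each of the $2m$ systems can be certified unsolvable by a basic solution of its Motzkin alternative [16]. That solution is again specified by indices and checked by Cramer's rule. Hence the problem lies in NP.

*Step 2 (many components).* Add the function $\xi_k$ to the list in Lemma 4 and apply Lemma 3. The plant has $O(k)$ states. The gain $\omega+\theta$ is tunable if $V^k(\theta)=1$ and is not tunable if $V^k(\theta)=-1$. These values alternate at $2^k+1$ equally spaced points of $[-1,1]$, so there are more than $2^{k-1}$ components. Adding copies of $\dot z=-z+u$ covers the intermediate values of $m$. This proves (a).

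*Step 3 (restricting the gain).* Take Lemma 2(c) with $L=2$, time scaled by $1/4$, and call this plant the frame. For all $\varrho\in[1,R]$, its tunable gains lie in $\omega+[-1,1]$ and include $\omega+I_0$, where $I_0:=[-3/4,-5/8]$.

*Step 4 (NP-hardness).* Take a 3-CNF formula in $d$ variables, with truth values $\pm1$. At $\theta$, give the $i$th variable the value $V^{2i+2}(\theta)$ and its negation the opposite value.

For each clause, use Lemma 4 with $k=2d+2$. Add the function $\xi_{2i+2}$ if the clause contains the $i$th variable, and $-\xi_{2i+2}$ if it contains its negation. Apply Lemma 3. For all $\varrho\in[1,R]$, the resulting plant is:

- not tunable at $\omega+\theta$ if all three literals have value at most $0$;
- tunable there if some literal has value at least $1/2$.

Form the direct sum of these plants and the frame.

If the formula is unsatisfiable, then at each $\theta$ the signs of the values, with ties broken arbitrarily, violate some clause. Hence $\mathcal A(\varrho)=\varnothing$ for all $\varrho\le R$.

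Suppose instead that $\sigma$ satisfies the formula. The map $V^4$ sends $I_0$ onto $[-1,1]$, and $V^2$ sends each of $\pm[1/2,1]$ onto $[-1,1]$. So some $\theta\in I_0$ has $\sigma_iV^{2i+2}(\theta)\ge1/2$ for all $i$, and $\omega+\theta\in\mathcal A(1)$. This proves (b). The number $m$ of states does not depend on $R$, so choosing $R=2^{m+1}$ proves (c).

*Step 5 ($\Sigma_2^p$-hardness).* Given a 3-CNF formula $\varphi(\sigma,\chi)$, it is $\Sigma_2^p$-complete to decide whether some $\sigma\in\{\pm1\}^d$ makes $\varphi(\sigma,\cdot)$ unsatisfiable [15]. We may assume that $\sigma_1,\dots,\sigma_4$ are dummy variables. Put $\theta_\sigma:=\sum_i2^{-i}\sigma_i$.

Apply Lemma 3 to $\xi=(\xi_0,\sigma,\chi)$, with $J$ indexing $(\sigma,\chi)$, $\phi_0=0$ and $\varepsilon=2^{-d-2}$. The other functions express that $|\xi_0-\theta_\sigma|\le2^{-d}$ and that the three literals of each clause sum to at least $-1$. Add the frame.

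If every $\varphi(\sigma,\cdot)$ is satisfiable, every $\theta\in[-1,1]$ has a $0$-solution, so $\mathcal A(1)=\varnothing$. Otherwise, choose $\sigma$ with $\varphi(\sigma,\cdot)$ unsatisfiable, and set the dummy variables so that $\theta_\sigma\in I_0$. Rounding an $\varepsilon$-solution at $\theta_\sigma$ would give a satisfying assignment $(\sigma',\chi')$ with
$$
|\theta_\sigma-\theta_{\sigma'}|\le2^{-d}+3\varepsilon<2^{1-d}.
$$
This forces $\sigma'=\sigma$, a contradiction. Thus $\omega+\theta_\sigma\in\mathcal A(1)$, which proves (d). ∎

*Remark 1.* Unless P = NP, no polynomial-time design procedure can guarantee a near-minimal relaxation for all plants in the class of [1]. This is a worst-case statement. The reductions use integrators and widely separated coefficients, and we do not claim strong NP-hardness.

## V. Conclusions

On the full operating set, the tunable first gains of the governor form the whole half-line exactly when the output constraint satisfies Nagumo's condition. Otherwise they form a finite union of bounded, relatively closed intervals, and every such union occurs for a stable plant. Feasibility need not be monotone in the input limits. For plants without internal dynamics, choosing this one scalar is NP-complete with a diagonal input matrix and $\Sigma_2^p$-complete in general.

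## References

[1] J. Yoon, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I," arXiv:2610.02151, 2026.

[2] J. Yoon, A. B. Cao, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part II," arXiv:2610.04742, 2026.

[3] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *European Control Conf.*, 2019.

[4] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[6] P. A. Fisher and A. M. Annaswamy, "Analytical construction of CBF-based safety filters for simultaneous state and input constraints," arXiv:2409.19352, 2024.

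[7] A. Clark, "A semi-algebraic framework for verification and synthesis of control barrier functions," arXiv:2209.00081, 2022.

[8] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[9] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[10] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[11] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, 2017.

[12] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *J. Global Optim.*, vol. 84, 2022.

[13] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.*, vol. 1, 1991.

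[14] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Program.*, vol. 19, 1980.

[15] L. J. Stockmeyer, "The polynomial-time hierarchy," *Theoret. Comput. Sci.*, vol. 3, 1976.

[16] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

## Appendix

### A. Proof of Proposition 1

We have $\dot u=\alpha(v-u)$ and $\dot w=CA\hat x+Hv$. Hence (2) implies (3), and (a) implies (b).

Assume (b). Since $Q\bar x$ is bounded on $\Omega$, the set $\Omega$ is the sum of a polytope and $\ker Q$. At each vertex of the polytope, choose $\zeta$ so that (3) holds. Any vector in $T_S(s)$ lies in $\kappa(S-s)$ for all large $\kappa$. So (2) holds at all vertices once $\alpha_2,\alpha_u,\alpha_g$ are large. The constraints (2) are jointly affine in $(\bar x,\zeta)$, so convex combinations solve them on the polytope. By (A4), they are unchanged by translation along $\ker Q$. This gives (a).

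Finally, (3) is solvable exactly when $CA\hat x+Hu$ lies in the polyhedral cone $T_{\mathcal Z}(w)-HT_{\varrho\mathcal U}(u)$. The polar of this cone is described by the two inclusions in (4). Hence (b) and (c) are equivalent. ∎

### B. Proof of Proposition 2

Definition 1 is a first-order formula over the reals, so $\mathcal T$ is semialgebraic by the Tarski–Seidenberg theorem [10]. We show that its complement is open. We use Hoffman's bound [17]: for a fixed matrix $D$, the distance from $u$ to a nonempty set $\{u':Du'\le b\}$ is at most a constant, independent of $b$, times $\|(Du-b)_+\|$.

*Step 1.* Put $\tau=1/\alpha$, $M=C(I+\tau A)$ and $Y=\mathcal Z-\tau\varrho H\mathcal U$. Let $h_Y$ be the support function of $Y$, and define
$$
\mathcal V(x):=\{u\in\varrho\,\mathcal U:\ Hu\in\alpha(\mathcal Z-Mx)\},\qquad g(x):=\max_{h_Y(p)\le1}p^\top Mx .
$$
Then $\Omega=\{(x,u):Cx\in\mathcal Z,\ u\in\mathcal V(x)\}$. The value $g(x)$ is the gauge of the polytope $Y$ at $Mx$. Thus $g$ is a maximum of finitely many linear functions $g_j$, it is jointly continuous in $(x,\alpha,\varrho)$, and $\mathcal V(x)\ne\varnothing$ exactly when $g(x)\le1$.

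For $u\in\mathcal V(x)$,
$$
p^\top Mx=p^\top w-\tau p^\top Hu\le h_Y(p),
$$
with equality exactly when both inclusions in (4) hold. Also $CA\hat x+Hu=Mf$. Therefore $(x,u)\in\Omega$ admits a conflict if and only if $g_j(x)=1$ and $g_j(f)>0$ for some $j$.

*Step 2.* Let $(x,u)$ admit a conflict, and put $\gamma:=\max\{g_j(f):g_j(x)=1\}>0$. For small $\epsilon>0$, set
$$
x_\epsilon:=\frac{x+\epsilon f}{1+\epsilon\gamma}.
$$
Then $g(x_\epsilon)=1$, and every $g_j$ active at $x_\epsilon$ has $g_j(f)=\gamma$. The point $C(x+\epsilon f)$ lies on the segment from $z$ to $w$, so $Cx_\epsilon\in\operatorname{int}\mathcal Z$.

Hoffman's bound gives $u_\epsilon\in\mathcal V(x_\epsilon)$ with $u_\epsilon\to u$ as $\epsilon\to0$. For small $\epsilon$, all active $g_j$ are therefore positive at $f_\epsilon:=Ax_\epsilon+Bu_\epsilon$. Fix such an $\epsilon$. There is then an $s>0$ with $g(x_\epsilon-sf_\epsilon)<1$.

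*Step 3.* Let $(\tilde\alpha,\tilde\varrho)\to(\alpha,\varrho)$, and mark the corresponding objects with tildes. The point $\tilde x:=x_\epsilon/\tilde g(x_\epsilon)$ has $\tilde g(\tilde x)=1$ and tends to $x_\epsilon$. Only the right-hand sides of the inequalities defining $\mathcal V$ vary, so Hoffman's bound gives $\tilde u\in\tilde{\mathcal V}(\tilde x)$ with $\tilde u\to u_\epsilon$. Eventually $C\tilde x\in\mathcal Z$ and $\tilde g(\tilde x-s\tilde f)<1$. Every function active at $\tilde x$ is then positive at $\tilde f$, and Step 1 yields a conflict. ∎

### C. Proof of Proposition 3

If (5) holds, apply it at $\hat x$. Since $\varrho\,\mathcal U-u\subseteq T_{\varrho\mathcal U}(u)$, this gives (3) for every $\alpha$.

Suppose (5) fails at $x^0$. Let $u\in\varrho\,\mathcal U$ minimize the Euclidean distance from $d^0:=CAx^0+Hu$ to $T_{\mathcal Z}(Cx^0)$. Let $p\ne0$ be $d^0$ minus its projection on that cone. Then $p\in N_{\mathcal Z}(Cx^0)$, and optimality of $u$ gives $-H^\top p\in N_{\varrho\mathcal U}(u)$. The cone is a product of lines and half-lines, so $p_i=d^0_i$ for $i\in\mathcal I:=\{i:p_i\ne0\}$.

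Since $C$ is onto, there is an $x^1$ near $x^0$ such that $(Cx^1)_i=(Cx^0)_i$ for $i\in\mathcal I$ and all other entries of $Cx^1$ lie strictly within their limits. Take it so close that $d:=CAx^1+Hu$ has $p_id_i>0$ for $i\in\mathcal I$. For small $\tau=1/\alpha$, put
$$
x:=(I+\tau A)^{-1}(x^1-\tau Bu).
$$
Then $\hat x=x^1$ and $Cx=Cx^1-\tau d+O(\tau^2)\in\mathcal Z$. Hence $(x,u,p)$ is a conflict for all large $\alpha$. ∎

### D. Proof of Lemma 1

Since $B$ is diagonal, (3) separates by coordinates. For $i\ge1$ it is solved by $v_i=0$. For $i=0$ it can fail only when $(w_0,u_0)=\pm(1,-\varrho)$, and by symmetry we take the plus sign. Failure is then (7). The equation $w_0=1$ reads
$$
\textstyle\sum_ic_iz_i-b_0\varrho=\alpha+(a_0-\alpha)z_0 ,
$$
which has a solution $z_0\in[-1,1]$ exactly under (8). Finally, (9) follows from $w_i\le1$ and $\alpha w_i=(\alpha-a_i)z_i+b_iu_i\le|\alpha-a_i|+b_i\varrho$. ∎

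### E. Proof of Lemma 2

*(a)* Take $(a_1,b_1,c_1)=(\tfrac14,\tfrac18,8)$, $a_0=\tfrac12$ and $b_0=\tfrac{13}2$. Then (7) reads $8(1-w_1)<1$.

For $\tfrac14\le\alpha\le1$, this is excluded by (9). For $\alpha<\tfrac14$, (8) forces $z_1\ge\tfrac34$, so $\dot z_1\le-\tfrac1{16}$ and $8(1-w_1)\ge1/(2\alpha)>1$. For $\alpha>1$, the choice $z_1=u_1=1$ is admissible and satisfies (7) and (8).

*(b)* Put $\gamma=2L/s>2$, $\ell=t-(t-s)/\gamma$ and $\delta=s/(4(2t+1+\gamma))$. Take
$$
\begin{gathered}
(a_1,b_1,c_1)=(2\delta,\delta,s/\delta),\qquad (a_2,b_2,c_2)=(3\ell/2,\ell/2,\gamma/2),\\
a_0=c_2+t,\qquad b_0=c_1-t-1 .
\end{gathered}
$$
Then (7) reads $\sum_ic_i(1-w_i)<1$.

If $\alpha<2\delta$, then (8) gives $c_1z_1\ge b_0-a_0-c_2=\tfrac34c_1$. Thus $\dot z_1\le-\delta/2$ and $c_1(1-w_1)\ge s/(2\alpha)>1$, so $\alpha$ is tunable.

If $2\delta\le\alpha\le L$, then (7) and (9) imply $\alpha>s+\min\{\gamma\ell/2,\ \gamma(\alpha-\ell)_+\}$. As $\gamma\ell/2\ge L$, this requires
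$$
\alpha>s+\gamma(\alpha-\ell)_+ ,\tag{10}
$$
which is equivalent to $s<\alpha<t$.

Conversely, let $s<\alpha<t$. Choose $z_1=u_1=1$ and $(z_2,u_2)=(-\lambda,\lambda)$, so that $w_2=\lambda(2\ell/\alpha-1)$. Take $\lambda=1$ if $\alpha\ge\ell$, and otherwise the $\lambda\in(0,1)$ for which $w_2=1$. This choice is admissible, and $\alpha\sum_ic_i(1-w_i)$ equals the right side of (10). Hence (7) holds. The left side of (8) is $t+1-\lambda c_2$, which lies in $[2\alpha-a_0,a_0]$.

*(c)* Take $(a_1,b_1,c_1)=(1,\tfrac1{2R},1)$, $a_0=1-\tfrac1{2L}$ and $b_0=\tfrac1{4LR}$.

For $1\le\alpha\le L$, (9) gives $w_1\le a_0$, which excludes (7). For $\alpha>4L$, the choice $(z_1,u_1)=(1,0)$ satisfies (7) and (8). For $\alpha\le\tfrac18$, take $u_1=0$ and $z_1=-\alpha/(1-\alpha)$. Then $w_1=1$, so (7) holds, and $2\alpha-a_0\le-\tfrac12\le z_1-b_0\varrho\le a_0$.

*(d)* By time scaling, let $\alpha_*=1$. Choose $L\ge2$ with $\mathcal K\subseteq[1/L,L]\times[1,R]$. Put $\kappa=1/(8R)$ and $\ell=1+\kappa(\varrho-\varrho_*)$. For $0<\delta\le\min\{1/L,1/R\}$, take
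$$
\begin{gathered}
(a_1,b_1,c_1)=(\delta,\delta^2,1/\delta),\qquad (a_2,b_2,c_2)=(2-2\kappa\varrho_*,\,2\kappa,\,2L^2),\\
a_0=c_1+c_2-\kappa\varrho_*-1,\qquad b_0=\kappa .
\end{gathered}
$$
On $\mathcal K$, (9) gives $c_1(1-w_1)\ge1/\alpha-\delta RL$ and
$$
c_2(1-w_2)\ge2L\min\{\tfrac32,\ 2(\alpha-\ell)_+\}\ge2(\alpha-\ell)_+ .
$$
Consequently
$$
\sum_ic_iw_i-b_0\varrho-a_0=2-\ell-\sum_ic_i(1-w_i)\le\Big(2-\alpha-\frac1\alpha-|\alpha-\ell|\Big)+\delta RL .
$$
The bracket is continuous, and negative except at $(1,\varrho_*)$. So (7) fails throughout $\mathcal K$ when $\delta$ is small.

At $(1,\varrho_*)$, choose $z_1=1$, $z_2=-1$ and $u_1=u_2=\varrho_*$. Then $w_1=1-\delta+\delta^2\varrho_*$ and $w_2=1$. The choice is admissible, and (7) holds with margin $\delta\varrho_*$. The left side of (8) equals $a_0+1-2c_2$, which lies in $[2-a_0,a_0]$ for small $\delta$. ∎

### F. Proof of Lemma 3

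*Step 1 (construction).* Divide $\phi_1,\dots,\phi_r$ and $\varepsilon$ by a common integer so that $|\phi_i|\le1/64$ on the cube for $i\ge1$. Add the zero function to the list and renumber, so that $\phi_1=0$ and $r$ has increased by one. Let $\Phi$ be the maximum of $|\phi_0|$ on the cube, and set $\Gamma=128(2+\Phi)/\varepsilon$. Define
$$
\ell_0(\xi)=\Gamma(\omega+\xi_0)+\omega\xi_0+\phi_0(\xi)-\varepsilon/4,\qquad \ell_i(\xi)=\omega+\xi_0-\phi_i(\xi)\ \ (i\ge1).
$$
These affine functions are positive on the cube. For $\alpha=\omega+\theta$ and $i\ge1$, we have $1/32\le\alpha\le65/32\le2\ell_i(0)$.

Choose rationals $\delta,\mu>0$ of polynomial length such that $\delta\ell_0\le1/32$ on the cube and
$$
1/\delta\ge\Gamma(|J|+2),\qquad \mu R\,(1/\delta+\Gamma r+\Gamma|J|+32)\le\varepsilon/8 .
$$
Put $a=1/\delta+\Gamma(r-1-|J|)$, so that $a\ge\Gamma(r+1)$. The plant has states $(\xi,q,\eta)$ and inputs $(u,u',u'')$:
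$$
\begin{aligned}
\dot\xi_j&=\mu u_j &&(0\le j\le n),\\
\dot q_0&=\delta\big[\ell_0(0)(1-q_0)-\ell_0(\xi)\big]+\mu u_0',\\
\dot q_i&=2\ell_i(\xi)-2\ell_i(0)(1+q_i)+\mu u_i' &&(1\le i\le r),\\
\dot\eta&=-a\eta+\xi_0+q_0/\delta+\Gamma\sum_{i\ge1}q_i-\Gamma\sum_{j\in J}(\xi_j+2u_j)+\mu u'' .
\end{aligned}
$$
The constant terms cancel, so the plant is linear. Its input matrix is triangular and nonsingular, and equals $\mu I$ if $J=\varnothing$.

Write $\hat x=(\hat\xi,\hat q,\hat\eta)$. Substitution gives
$$
\begin{aligned}
\alpha(1-\hat q_0)&=\delta\ell_0(\xi)+(\alpha-\delta\ell_0(0))(1-q_0)-\mu u_0',\\
\alpha(1-\hat q_i)&=2(\alpha-\ell_i(\xi))+(2\ell_i(0)-\alpha)(1+q_i)-\mu u_i' .
\end{aligned}\tag{11}
$$
The middle terms are nonnegative on $\Omega$. When $\hat\eta=1$, the last entry of $A\hat x+Bv$ is
$$
\Delta=\Gamma+\hat\xi_0-\frac{1-\hat q_0}{\delta}-\Gamma\sum_{i\ge1}(1-\hat q_i)-\Gamma\sum_{j\in J}(\hat\xi_j+2v_j-1)+\mu v'' .
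$$
We compare $\alpha\Delta$ with
$$
\begin{aligned}
G&:=\alpha(\Gamma+\xi_0)-\ell_0(\xi)-2\Gamma\sum_{i\ge1}(\alpha-\ell_i(\xi))_+\\
&=\frac\varepsilon4+\theta\xi_0-\phi_0(\xi)-\Gamma|\theta-\xi_0|-2\Gamma\sum_{i\ge2}(\theta-\xi_0+\phi_i(\xi))_+ .
\end{aligned}
$$

*Step 2 (second implication).* Suppose (3) is unsolvable at a point of $\Omega$. By symmetry, assume $\hat\eta\ge0$. Let $J'=\{j\in J:\hat\xi_j<1\}$. Set $v_j=1$ for $j\in J'$, and set all other entries of $v$ to zero. This $v$ lies in $\mathcal U$, so the first inclusion in (3) holds.

The second inclusion holds in the $\xi$-coordinates. It also holds in the $q$-coordinates, because $\ell_i(\hat\xi)>0$ and $2\ell_i(0)-\ell_i(\hat\xi)=\ell_i(-\hat\xi)>0$. Hence $\hat\eta=1$ and $\Delta>0$. By (11) and $\hat q_i\le1$,
$$
0<\alpha\Delta\le G-\alpha\Gamma\sum_{j\in J'}(1+\hat\xi_j)+\varepsilon/8 .
$$
It follows that
$$
\Gamma|\theta-\xi_0|+2\Gamma\sum_{i\ge2}(\theta-\xi_0+\phi_i)_++\alpha\Gamma\sum_{j\in J'}(1+\hat\xi_j)<\frac\varepsilon2+\theta\xi_0-\phi_0\le2+\Phi .
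$$
Thus $|\theta-\xi_0|\le\varepsilon/128$, $\phi_i\le\varepsilon/64$ for $i\ge1$, and $1+\hat\xi_j\le\varepsilon/4$ for $j\in J'$. The middle expression is positive, so $\phi_0\le\xi_0^2+\varepsilon$. Finally $|\xi_j-\hat\xi_j|\le32\mu R\le\varepsilon/8$. Therefore $\xi$ is an $\varepsilon$-solution.

*Step 3 (first implication).* Let $\xi$ be a $0$-solution. Then $G\ge\varepsilon/4$, $\ell_1(\xi)=\alpha$, and $\ell_i(\xi)\ge\alpha$ for $i\ge2$. Set $u''=-\varrho$, set $u_j=1$ for those $j\in J$ with $\xi_j=-1$, and set all other inputs to zero.

Take $q_0=1$, so that $\hat q_0\in[0,1]$. For $i\ge1$, the right side of (11) is nonpositive at $q_i=-1$ and equals $2\ell_i(-\xi)>0$ at $q_i=1$. We can therefore choose $q_i\in[-1,1]$ with $\hat q_i=1$, taking $q_1=-1$.

The equation $\hat\eta=1$ now reads
$$
\alpha+(a-\alpha)\eta=a+\Gamma+\xi_0-\Gamma\sum_{i\ge1}(1-q_i)-\mu\varrho .
$$
Its right side lies in $[a-2\Gamma r,\,a]\subseteq[2\alpha-a,\,a]$, so it has a solution $\eta\in[-1,1]$. This defines a point of $\Omega$.

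Suppose $v$ solves (3) there. Then $v''\ge-\varrho$. For $j\in J$ with $\xi_j=1$, we have $\hat\xi_j=1$ and hence $v_j\le0$. For $j\in J$ with $\xi_j=-1$, we have $u_j=1=\varrho$ and hence $v_j\le1$. In both cases $\hat\xi_j+2v_j-1\le\mu/\alpha$. Therefore
$$
\alpha\Delta\ge G-\mu\Gamma|J|-3\mu R\ge\varepsilon/8>0,
$$
which contradicts (3) at $\hat\eta=1$. ∎

### G. Proof of Lemma 4

Put $e_j=\xi_j-V(\xi_{j-1})$. Then $(\xi_j+1)^2-4\xi_{j-1}^2=e_j^2+4|\xi_{j-1}|e_j$. Multiplying by $4^{-j}$ and summing gives
$$
\phi_0(\xi)-\xi_0^2+4^{-n}\xi_n^2=\sum_{j=1}^n4^{-j}\big(e_j^2+4|\xi_{j-1}|e_j\big).
$$
On an orbit all $e_j$ vanish, so the orbit is a $0$-solution.

For an $\varepsilon$-solution, $e_j\ge-\varepsilon$. Hence
$$
\sum_j4^{-j}e_j^2\le\varepsilon+4^{-n}+\tfrac43\varepsilon\le4^{1-n},
$$
and $|e_j|\le2^{j+1-n}$. Since $V$ is $2$-Lipschitz, for $j\le k$ we obtain
$$
|\xi_j-V^j(\theta)|\le2^j\varepsilon+j\,2^{j+1-n}\le2^{2j+1-n}\le\tfrac14 .\qquad∎
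$$
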